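# The Exact Selection Boundary for Finitely Many Signals in Factor Models with Random Loadings, and the Cost of Conditioning on the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how weak a signal can be and still be selected from $N$ highly correlated covariates. We consider a regression with Gaussian errors of unit variance and at most $K$ signals, $K$ fixed, with coefficients at least $b$ in absolute value. Given the factors, the covariates are independent, with laws bounded by a constant multiple of $\mathcal N(0,\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $\Sigma$. We show that the selection boundary is

$$\tfrac12\sum_{l>K}\log(1+Kb^2\lambda_l)=K\log N,$$

within a window of order $\sqrt{\log N}$. Below it every procedure fails. Above it penalized best subset selection succeeds, provided $\operatorname{tr}\Sigma/\lambda_{K+1}$ grows at most polynomially. We also bound the performance of all procedures that first remove the principal components, including the GOCMT procedure of Sharifvaghefi (2021). With finitely many strong factors, random loadings and i.i.d. Gaussian idiosyncratic terms, this step costs nothing to first order unless there are more than $K$ factors and the idiosyncratic variance is polynomially small. In that case it can cost a power of $N$.

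**Keywords:** High-dimensionality, Variable Selection, Latent Factor Structure, Lower Bounds, Best Subset Selection

**JEL Classifications:** C38, C52, C55

## 1 Introduction

When covariates share common factors, a standard remedy is to condition on estimates of the factors and select among the idiosyncratic components. This idea underlies the methods of Wang (2012) and Fan et al. (2020). Sharifvaghefi (2021) combines it with the multiple testing approach of Chudik et al. (2018) to obtain the Generalized One Covariate at a Time Multiple Testing (GOCMT) procedure. He proves that GOCMT selects an approximating model when the coefficients are of order $T^{-\vartheta}$ with $\vartheta<1/2$, the number of factors is fixed, and the idiosyncratic variances of the signals stay away from zero. We ask how much weaker the signals, and how much stronger the collinearity, can be made. The answer depends on the variation that the conditioning step discards.

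Before stating it, we summarize what is known. For independent Gaussian covariates, Fletcher et al. (2009) obtain a necessary condition with the constant $2\log N$. Jin et al. (2011) find the exact sample size for finitely many signals with fixed, possibly unequal, coefficients, using an analogy with multiple access channels. Scarlett and Cevher (2017) develop this approach through information densities, and Aksoylar and Saligrama (2014) allow equicorrelated covariates that are independent given a latent variable. For general dependence, Wainwright (2009) and Gao and Aragam (2025) give bounds in terms of the smallest eigenvalues of conditional covariance matrices. Roy et al. (2023) characterize best subset selection through a margin and two complexity measures. These results on general dependence hold up to constants or logarithms. To our knowledge, none of this work gives the exact boundary for a factor model with an arbitrary spectrum.

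We give that boundary for a fixed bound $K$ on the number of signals, Gaussian errors, and covariates that are independent and dominated by a Gaussian law given the factors. It is a log-determinant from which the $K$ largest eigenvalues are deleted. Theorem 1 is the lower bound. Theorem 2 attains it, under a polynomial growth condition, by a rule that knows neither the factors nor the signal strength. A similar loss of dimensions occurs in communication over channels with unknown gains (Zheng and Tse, 2002).

The formula shows what factor adjustment costs. Suppose there are $m$ strong factors, $m$ fixed, with generic random loadings and i.i.d. Gaussian idiosyncratic terms of variance $\mu^2$. To first order the boundary is

$$\frac{(m-K)_+}{K}\log(1+Tb^2)+T\mu^2b^2=2\log N. \tag{1}$$

Theorem 3 shows that procedures which remove the principal components lose the first term, and that GOCMT recovers all of the second. The first $K$ factors therefore contribute nothing to selection, while each further factor helps.

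Section 2 gives the model and Section 3 describes the procedures. Section 4 contains the assumptions and the main results, and Section 5 applies them to two designs. Section 6 concludes. All proofs are in the Appendix.

**Notations:** $C$ denotes a finite positive constant that may change from line to line. It depends only on $K$ and the constants in the assumptions. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_l(\cdot)$ is the $l$th largest singular value. $X_A$ collects the columns of $X$ indexed by $A$, $M_A$ projects off their span, and $\mathrm{RSS}(A)=\|M_Ay\|^2$.

## 2 Model Setting

The $T\times1$ target variable and the $N$ covariates are generated by

$$y=\sum_{i=1}^N\beta_ix_i+u,\qquad x_i=F\gamma_i+\varepsilon_i, \tag{2}$$

where $u\sim\mathcal N(0,I_T)$ is independent of $X=(x_1,\dots,x_N)$ and $F$ is a $T\times m$ matrix of factors. The error variance is known and normalized to one. We condition on $F$ throughout, so its dynamics are unrestricted. An important special case is

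$$X=F\Gamma'+\mu E, \tag{3}$$

where $\mu>0$ and $E=(e_1,\dots,e_N)$ has independent standard normal entries and is independent of $\Gamma=(\gamma_1,\dots,\gamma_N)'$.

The set of signals is $S=\{i:\beta_i\ne0\}$. Fix $K\ge1$ and let

$$\mathcal B(b)=\{\beta:\ |S|\le K,\ |\beta_i|\ge b\text{ for all }i\in S\}.$$

Limits are taken as $N\to\infty$, and $T>K$, $b$, $m$ and $\mu$ may depend on $N$. A rule $\hat S$ is *consistent* at $b$ if $\inf_{\mathcal B(b)}\Pr(\hat S=S)\to1$. It *fails* at $b$ if this infimum tends to zero. Under (3) there are no strong-pseudo-signals in the sense of Sharifvaghefi (2021), so his approximating model is $S$ itself.

## 3 Selection with and without Factor Adjustment

### 3.1 The Basic Idea

The following heuristic explains (1). A regression of $y$ on $F$ estimates the vector $\sum_i\beta_i\gamma_i\in\mathbb R^m$, whose length is about $b$, with an error of order $T^{-1/2}$. A wrong set of $K$ covariates has $K$ free coefficients, so it can match $K$ coordinates of this vector. It matches the remaining ones with probability about $(b\sqrt T)^{-(m-K)_+}$. It also fits the idiosyncratic part of $y$ as well as $S$ does with probability about $\exp(-KT\mu^2b^2/2)$. There are about $N^K$ wrong sets, and setting the product of the three quantities to one gives (1).

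### 3.2 An Overview of Factor-Adjusted Procedures

Let $\hat M$ project off the first $\hat m$ left singular vectors of $X$, where $\hat m\ge m$ may depend on $X$. We call a rule *factor-adjusted* if it depends on the data only through $(X,\hat My)$.

GOCMT is such a rule. Its first stage selects covariate $i$ when

$$\frac{|x_i'\hat My|}{\hat\sigma_i\|\hat Mx_i\|}>c_p(N,\delta)=\Phi^{-1}\Big(1-\frac p{2N^\delta}\Big).$$

Here $p\in(0,1)$ is fixed, and $T\hat\sigma_i^2$ is the residual sum of squares from regressing $\hat My$ on $\hat Mx_i$. Later stages also condition on the covariates already selected and use an exponent $\delta^*>\delta$. The procedure stops when a stage adds nothing.

### 3.3 Penalized Best Subset Selection

We compare these rules with

$$\hat S_{BS}\in\arg\min_{|A|\le K}\Big\{\mathrm{RSS}(A)+2\big(\log N+\sqrt{\log N}\big)|A|\Big\}.$$

This is the risk inflation criterion of Foster and George (1994) with a slightly larger penalty. It makes no factor adjustment.

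## 4 Asymptotic Properties

### 4.1 Technical Assumptions

**Assumption 1 (Covariates).** *The vectors $x_1,\dots,x_N$ are independent. There are a constant $B$ and a positive semidefinite $T\times T$ matrix $\Sigma$ such that the law of each $x_i$ is at most $B$ times the measure $\mathcal N(0,\Sigma)$.*

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $\Sigma$.

**Assumption 2 (Growth).** *$\lambda_{K+1}>0$ and $\operatorname{tr}\Sigma\le N^C\lambda_{K+1}$.*

If the $\gamma_i\sim\mathcal N(0,\Sigma_\gamma)$ and $\varepsilon_i\sim\mathcal N(0,\Omega)$ are all independent, Assumption 1 holds with $B=1$ and $\Sigma=F\Sigma_\gamma F'+\Omega$. This allows any number of factors, strong or weak, and any serial correlation in the idiosyncratic terms. For fixed $m$, the assumption also holds with $\Sigma=FF'+\Omega$ if the loadings instead have a fixed bounded density with bounded support. It excludes cross-sectional dependence beyond the factors. Assumption 2 is used only for the upper bound, and it allows $\Omega=0$ when $m>K$.

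### 4.2 Theoretical Findings

Define

$$\mathcal I(b)=\frac12\sum_{l=K+1}^T\log(1+Kb^2\lambda_l).$$

**Theorem 1.** *Suppose Assumption 1 holds and*

$$\frac{K\log N-\mathcal I(b)}{\sqrt{\log N}}\to\infty.$$

*Then every rule fails at $b$. In fact $\Pr(\hat S=S)\to0$ when $S$ is a uniformly random set of size $K$ and the nonzero coefficients are independent and uniform on $[b,(1+1/\log N)b]$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and*

$$\frac{\mathcal I(b)-K\log N}{\sqrt{\log N}}\to\infty.$$

*Then $\hat S_{BS}$ is consistent at $b$.*

**Remark 1.** Theorem 1 applies even to rules that know $F$, $\Gamma$ and $b$. Theorem 2 needs none of these and places no upper bound on the coefficients. For $\Sigma=I_T$ and fixed $b$, the boundary is $T\sim2K\log N/\log(1+Kb^2)$, the equal-coefficient case of Jin et al. (2011). There the deletion of $K$ eigenvalues is negligible. In a factor model the deleted terms can be of the same order as $\log N$.

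**Remark 2.** The probabilities average over the loadings. For a typical draw of the loadings, Theorem 2 gives recovery of most sets of signals, but not necessarily of all of them.

The next result concerns factor-adjusted rules.

**Theorem 3.** *Let $X$ follow (3) and fix $\epsilon>0$.*

*(i) Let $F$ and $\Gamma$ be arbitrary, with $1\le m=o(\min(N,T))$. If $T\mu^2b^2\le(2-\epsilon)\log N$, then every factor-adjusted rule fails at $b$.*

*(ii) Let $m$ be fixed, $\mu\le1$ and $T/\log N\to\infty$. Suppose that, with probability tending to one, $\sigma_m(F)^2\ge T/C$, $\sigma_m(\Gamma)^2\ge N/C$ and $\max_i\|\gamma_i\|\le C$. Let $\delta^*>\delta>1$ and $|S|\le K$, and suppose*

$$(2\delta+\epsilon)\log N\le T\mu^2\beta_i^2\le C\log N\quad\text{for all }i\in S.$$

*Then GOCMT with $\hat m=m$ selects $S$ with probability tending to one.*

Since $\delta$ can be arbitrarily close to one, the constant in part (i) is sharp. No change to the critical values, the number of stages, or the selection method applied after the adjustment can improve it.

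## 5 Two Designs

### 5.1 Finitely Many Factors

**Corollary 1.** *Let $X$ follow (3) with $m$ fixed and the eigenvalues of $F'F/T$ in $[1/C,C]$. Let the loadings be i.i.d. with a fixed bounded density of bounded support. Suppose $T/\log N\to\infty$, $T\le N^C$, and $\mu^2=\mu_0^2N^{-a}$ with $\mu_0\in(0,1]$ and $a\ge0$ fixed. Put $\nu=(m-K)_+/K$ and fix $c>0$.*

*(i) Let $a\nu<2$ and $T\mu^2b^2=c\log N$. Every rule fails if $c<2-a\nu$, and $\hat S_{BS}$ is consistent if $c>2-a\nu$.*

*(ii) Let $a\nu\ge2$ and $Tb^2=N^c$. Every rule fails if $c<2/\nu$, and $\hat S_{BS}$ is consistent if $c>2/\nu$.*

Combining this with Theorem 3 gives the critical values of $Tb^2$:

| Regime | All rules | Factor-adjusted rules |
|---|---|---|
| $m\le K$ or $a=0$ | $2\mu^{-2}\log N$ | $2\mu^{-2}\log N$ |
| $0<a\nu<2$ | $(2-a\nu)\mu^{-2}\log N$ | $2\mu^{-2}\log N$ |
| $a\nu\ge2$ | $N^{2/\nu+o(1)}$ | $2\mu^{-2}\log N$ |

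The case $a=0$ is that of Sharifvaghefi (2021). There his condition $\vartheta<1/2$ can be relaxed to $b=(1+\epsilon)\sqrt{2\log N/(T\mu^2)}$, and no rule can improve the constant.

In the last row the exponent of the boundary does not depend on $\mu$, so further collinearity does no more harm to the best rule. For example, take $K=2$, $m=10$, $T=N$ and $\mu^2=N^{-3/4}$. Best subset selection recovers coefficients of size $T^{-1/4+\epsilon}$, whereas every factor-adjusted rule fails at $T^{-1/8}$.

### 5.2 Many Factors and Fixed Collinearity

A gap also appears at a fixed level of collinearity once the number of factors is of order $\log N$.

**Corollary 2.** *Let $X$ follow (3) with $\mu\in(0,1)$ fixed, $F'F=TI_m$, and i.i.d. loadings $\gamma_i\sim\mathcal N(0,(1-\mu^2)I_m/m)$. Suppose $m/\log N\to\rho\in(0,\infty)$, $T/\log N\to\infty$ and $T\le N^C$. Let $Tb^2=c\log N$, and let $c_*$ be the positive root of*

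$$\frac\rho K\log\Big(1+\frac{K(1-\mu^2)c_*}{\rho}\Big)+\mu^2c_*=2.$$

*Every rule fails if $c<c_*$, and $\hat S_{BS}$ is consistent if $c>c_*$. Every factor-adjusted rule fails if $c<2/\mu^2$.*

As $\rho$ grows, $c_*$ falls from $2/\mu^2$ to $2$, the value for uncorrelated covariates. With many factors, then, almost the whole loss of power is caused by the adjustment.

## 6 Conclusion

For finitely many signals, Gaussian errors and covariates satisfying Assumptions 1 and 2, the selection boundary is $\mathcal I(b)=K\log N$. In the design of Section 5.1, GOCMT reaches this boundary to first order when $m\le K$ or the idiosyncratic variance is fixed. In the remaining cases the common components carry information that every factor-adjusted rule loses.

The rule that recovers this information runs about $N^K$ regressions, and we do not know whether a much faster rule can do so. A growing number of signals and cross-sectionally dependent idiosyncratic terms also remain open.

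## Appendix A: Mathematical Derivations

### Additional Notations and Auxiliary Lemmas

Write $n=\log N$, $\theta=1-1/n$ and $\zeta=n+\sqrt n$, and take $N$ large enough that $\theta\ge1/2$.

By Assumption 1, an event determined by $u$ and at most $j$ given covariates has probability at most $B^j$ times its probability when those covariates are i.i.d. $\mathcal N(0,\Sigma)$. We call the latter the *Gaussian case*.

The first lemma is the converse inequality of Verdú and Han (1994).

**Lemma A.1.** *Let $S$ be uniform on $L$ values and independent of $X$. Given $(S,X)$, let an observation $w$ have density $p_S$. Let $q$ be a density that may depend on $X$ but not on $S$. Then for every rule based on $(X,w)$ and every $\tau>0$,*

$$\Pr(\hat S=S)\le\tau/L+\Pr\{p_S(w)>\tau q(w)\}.$$

*Proof.* Given $X$, the probability that $\hat S=S$ and $p_S(w)\le\tau q(w)$ is at most

$$L^{-1}\sum_A\int\Pr(\hat S=A\mid X,w)\,\tau q(w)\,dw\le\tau/L.\qquad\square$$

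The same proof applies if $X$ includes side information such as $\Gamma$.

**Lemma A.2.** *Let $v_l\sim\mathcal N(0,\omega_l)$ and $u_l\sim\mathcal N(0,1)$ all be independent. Then*

$$W=\sum_l\Big[\frac{(v_l+u_l)^2}{1+\omega_l}-u_l^2\Big]$$

*has mean zero and variance $4\sum_l\omega_l/(1+\omega_l)$.*

*Proof.* Each summand is the difference of the squares of two standard normal variables with squared correlation $1/(1+\omega_l)$. $\square$

We repeatedly use the bound $\omega/(1+\omega)\le\min\{1,\log(1+\omega)\}$.

The next lemma is the main step. It bounds the chance that $\ell$ irrelevant covariates, with unrestricted coefficients, fit the target.

**Lemma A.3.** *Let $0\le\ell\le K$. Let $D=\operatorname{diag}(d_1,d_2,\dots)$ have nonincreasing nonnegative entries, with $d_{\ell+1}>0$ and $\operatorname{tr}D\le N^Cd_{\ell+1}$. Let $u\sim\mathcal N(0,I)$, $v\sim\mathcal N(0,s^2D)$ and the $\ell$ columns of $Z$, each $\mathcal N(0,D)$, be independent. Put $y=v+u$ and*

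$$H(t)=\tfrac12\sum_{l>\ell}\log(1+t^2d_l).$$

*Call a vector $z$ regular if $\sum_{j\ge l}z_j^2\le8n\sum_{j\ge l}d_j$ for every $l\le\ell$. Then:*

*(a) Each column of $Z$ is regular except with probability $CN^{-2}$.*

*(b) There is a function $\Lambda$ of $(u,v)$ such that, for all real $h$,*

$$\Pr\Big\{\text{all columns of }Z\text{ are regular},\ \min_a\|y-Za\|^2\le\|u\|^2-2h\ \Big|\ u,v\Big\}\le e^{-\theta(\Lambda+h)},$$

*and, for all $\xi\ge1$,*

$$\Pr\big\{\Lambda<H(s)-\xi\sqrt{1+H(s)}-C\log n\big\}\le C/\xi^2.$$

*Proof.* (a) The ratio $\sum_{j\ge l}z_j^2/\sum_{j\ge l}d_j$ is a convex combination of $\chi^2_1$ variables. By convexity, the exponential of a quarter of it has mean at most $\sqrt2$. Apply Markov's inequality.

(b) Define

$$G(t)=H(t)+\frac12\sum_{l>\ell}\frac{y_l^2}{1+t^2d_l}-\frac12\|u\|^2.$$

Then $e^{G(s)-G(t)}$ is the likelihood ratio of scale $t$ to the true scale $s$ for the coordinates $(y_l)_{l>\ell}$. Jensen's inequality gives

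$$\mathbb E\,e^{\theta(G(s)-G(t))}\le1\quad\text{for all }t\ge0. \tag{A.1}$$

Suppose first that $\ell\ge1$. For $a\in\mathbb R^\ell$ put

$$t=t(a)=\sqrt\theta\,\|a\|,\qquad r(a)=\max(t_0,\|a\|),\qquad t_0=(\operatorname{tr}D)^{-1/2}.$$

*Step 1: replacing the minimum by an integral.* Suppose the event in (b) occurs, and let $\hat a$ be a minimizer. Consider the ellipsoid

$$\mathcal E=\{a:\ \|Z(a-\hat a)\|^2+4\|a-\hat a\|^2/r(\hat a)^2\le1\}.$$

For $a\in\mathcal E$, the normal equations give $\|y-Za\|^2\le\|u\|^2-2h+1$. Also $r(a)\le\frac32r(\hat a)$, and so

$$\frac1{\operatorname{vol}\mathcal E}=C\det\big(Z'Z+4r(\hat a)^{-2}I\big)^{1/2}\le Cr(a)^{-\ell}\prod_{l\le\ell}\big(1+r(a)^2\sigma_l(Z)^2\big)^{1/2}.$$

The singular value $\sigma_l(Z)$ is at most the Frobenius norm of $Z$ with its first $l-1$ rows deleted. Regularity therefore gives $\sigma_l(Z)^2\le8\ell n\sum_{j\ge l}d_j$. Moreover $r(a)^2\le t_0^2+2t^2$, and

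$$t^2\sum_{j\ge l}d_j\le(1+t^2d_l)\sum_{j\ge l}\frac{t^2d_j}{1+t^2d_j}\le(1+t^2d_l)\big(\ell+2H(t)\big).$$

Hence $1/\operatorname{vol}\mathcal E\le Cn^{\ell/2}w(a)$ for every $a\in\mathcal E$, where the nonrandom weight $w$ is

$$w(a)=r(a)^{-\ell}\big(1+H(t)\big)^{\ell/2}\prod_{l\le\ell}(1+t^2d_l)^{1/2}.$$

Averaging over $\mathcal E$ shows that the indicator of the event is at most

$$Cn^{\ell/2}e^{-\theta h}\int_{\mathbb R^\ell}w(a)\exp\Big\{\frac\theta2\big(\|u\|^2-\|y-Za\|^2\big)\Big\}\,da. \tag{A.2}$$

*Step 2: averaging over $Z$.* Since $Za\sim\mathcal N(0,\|a\|^2D)$,

$$\mathbb E_Z\,e^{-\theta\|y-Za\|^2/2}=\prod_l(1+t^2d_l)^{-1/2}\exp\Big\{-\frac{\theta y_l^2}{2(1+t^2d_l)}\Big\}.$$

The first $\ell$ determinant factors cancel the product in $w(a)$. This is where the largest eigenvalues drop out. Bound the first $\ell$ exponential factors by one. The expected integrand in (A.2) is then at most

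$$r(a)^{-\ell}\big(1+H(t)\big)^{\ell/2}e^{-H(t)/n}\,e^{-\theta G(t)}.$$

We have $(1+H)^{\ell/2}e^{-H/(2n)}\le Cn^{\ell/2}$ for all $H\ge0$. Thus the conditional probability in (b) is at most

$$Cn^\ell R\,e^{-\theta(G(s)+h)},\qquad R=\int r(a)^{-\ell}e^{-H(t)/(2n)}e^{\theta(G(s)-G(t))}\,da. \tag{A.3}$$

*Step 3: bounding $R$.* Let $t_1=d_{\ell+1}^{-1/2}\ge t_0$, so that $H(t)\ge\log(t/t_1)$. Use (A.1) and polar coordinates, splitting at $\|a\|=t_0$ and $\|a\|=2t_1$. This gives

$$\mathbb ER\le C\Big(1+\log\frac{2t_1}{t_0}+\int_1^\infty x^{-1-1/(2n)}\,dx\Big)\le Cn.$$

If $\ell=0$, then $G(0)=(\|y\|^2-\|u\|^2)/2$, and the indicator is at most $e^{-\theta(G(0)+h)}$. So the bound (A.3) holds with $R=e^{\theta(G(s)-G(0))}$, and $\mathbb ER\le1$.

In both cases set $\Lambda=G(s)-\theta^{-1}\log(Cn^\ell R)$, with $C$ as in (A.3). This proves the first inequality in (b). By Lemma A.2,

$$G(s)=H(s)+\tfrac12W-\tfrac12\sum_{l\le\ell}u_l^2,\qquad\mathbb EW=0,\quad\operatorname{Var}W\le8H(s).$$

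Chebyshev's inequality for $W$, and Markov's inequality for $R$ and for $(\sum_{l\le\ell}u_l^2)^2$, give the second inequality. $\square$

### Proof of Theorem 1

Let $\pi$ be the uniform law on $[b,(1+1/n)b]^K$, and let $\varphi$ be the $\mathcal N(0,I_T)$ density. Given $(S,X)$, the density of $y$ is

$$p_S(y)=\int\varphi(y-X_Sa)\,\pi(da).$$

Put $s^2=K(1+1/n)^2b^2$, and let $q$ be the $\mathcal N(0,I+s^2\Sigma)$ density. Apply Lemma A.1 with $L=\binom NK$ and $\log\tau=(\mathcal I(b)+Kn)/2$. Then $\tau/L\to0$.

Given $S$ and $\beta$, the event $\{p_S>\tau q\}$ involves only $u$ and $K$ covariates. It therefore suffices to show that, in the Gaussian case and uniformly in $(S,\beta)$,

$$\log(p_S/q)\le\mathcal I(b)+O_p(\sqrt n). \tag{A.4}$$

The density of $\pi$ is at most $Cn^Kb^{-K}e^{-\|a\|^2/(2b^2)}$. The quadratic function $\|y-X_Sa\|^2+\|a\|^2/b^2$ has minimum at least $\mathrm{RSS}(S)$. Integrating over $a\in\mathbb R^K$ gives

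$$p_S(y)\le Cn^K(2\pi)^{-T/2}\det(I+b^2X_S'X_S)^{-1/2}e^{-\mathrm{RSS}(S)/2}.$$

Here $\mathrm{RSS}(S)=\|M_Su\|^2=\|u\|^2-O_p(1)$.

In an eigenbasis of $\Sigma$, the first $K$ rows of $X_S$ form the matrix $\Delta Q$, where $\Delta=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_K^{1/2})$ and $Q$ is a $K\times K$ standard Gaussian matrix. Hence

$$\det(I+b^2X_S'X_S)\ge\det(I+b^2\Delta QQ'\Delta)\ge\min\{1,\sigma_K(Q)^2\}^K\prod_{l\le K}(1+b^2\lambda_l).$$

The law of $\sigma_K(Q)$ does not depend on $N$, and $\sigma_K(Q)>0$ almost surely. Also $1+s^2\lambda_l\le4K(1+b^2\lambda_l)$. It follows that

$$\log\frac{p_S}q\le\frac12\sum_{l>K}\log(1+s^2\lambda_l)+\frac12\big[y'(I+s^2\Sigma)^{-1}y-\|u\|^2\big]+K\log n+O_p(1).$$

By concavity, and since $\mathcal I(b)\le Kn$ for large $N$, the first term is at most $(1+1/n)^2\mathcal I(b)\le\mathcal I(b)+3K$.

The bracket can only increase when $s$ is replaced by $\|\beta\|\le s$. After this replacement it is the variable $W$ of Lemma A.2 with $\omega_l=\|\beta\|^2\lambda_l$. Its mean is zero and its variance is at most $4K+8(\mathcal I(b)+3K)=O(n)$. This proves (A.4). $\square$

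### Proof of Theorem 2

Choose $g\to\infty$ with $g\le\sqrt n$ and $\mathcal I(b)\ge K(n+g\sqrt n)$. Fix $\beta\in\mathcal B(b)$. None of the bounds below depends on $\beta$.

Write a competitor of $S$ as $A\cup J$, with $A\subseteq S$ and $J\cap S=\emptyset$. Put $j=|S\setminus A|$ and $\ell=|J|$, so that $|A|+\ell\le K$. The competitor ties with or beats $S$ only if

$$\mathrm{RSS}(A\cup J)\le\mathrm{RSS}(S)-2(\ell-j)\zeta. \tag{A.5}$$

There are boundedly many pairs $(A,\ell)$. We fix one and bound the probability that (A.5) holds for some $J$.

*Case $j=0$, $\ell\ge1$.* Given $X$, the difference $\mathrm{RSS}(S)-\mathrm{RSS}(S\cup J)$ is chi-squared with at most $\ell$ degrees of freedom. The union bound over $J$ is at most $CN^\ell\zeta^{\ell/2}e^{-\ell\zeta}$, which tends to zero.

*Case $j\ge1$.* Consider first the Gaussian case. Condition on $X_A$ and work in the range of $M_A$. Choose a basis that diagonalizes the compression $D$ of $\Sigma$ to this space, with eigenvalues in nonincreasing order. Put

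$$\tilde u=M_Au,\qquad v=M_AX_{S\setminus A}\beta_{S\setminus A},\qquad Z=M_AX_J,\qquad s^2=\|\beta_{S\setminus A}\|^2\ge jb^2.$$

These have the joint law required by Lemma A.3, and $M_Ay=v+\tilde u$.

Cauchy interlacing gives $d_l\ge\lambda_{l+|A|}$. Hence $d_{\ell+1}\ge\lambda_{K+1}$. Also $\operatorname{tr}D\le\operatorname{tr}\Sigma$, so Assumption 2 yields the growth condition of the lemma. By interlacing and concavity,

$$H(s)\ge\frac12\sum_{l>K}\log(1+jb^2\lambda_l)\ge\frac jK\,\mathcal I(b)\ge j(n+g\sqrt n).$$

Take $\xi=\sqrt g$ in Lemma A.3. The function $x-\xi\sqrt{1+x}$ is increasing for $x\ge n$. So, for large $N$, the event

$$\mathcal G=\{\Lambda\ge jn+g\sqrt n/2\}$$

has probability at least $1-C/g$. It is determined by $(X_S,u)$ and does not depend on $J$.

We have $\mathrm{RSS}(S)\le\|\tilde u\|^2$ and $\mathrm{RSS}(A\cup J)=\min_a\|M_Ay-Za\|^2$. Thus (A.5) implies the inequality in Lemma A.3(b) with $h=(\ell-j)\zeta$. On $\mathcal G$,

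$$\Lambda+h\ge\ell n+(g/2-K)\sqrt n.$$

Therefore the probability that $\mathcal G$ occurs, the columns of $M_AX_J$ are regular, and (A.5) holds is at most

$$N^{-\ell}\exp\{K-(g/2-K)\sqrt n/2\}.$$

We now return to the general case. The event just bounded, the complement of $\mathcal G$, and the irregularity of a given $M_Ax_i$ each involve only $u$ and at most $2K$ covariates. Summing over at most $N^\ell$ sets $J$ and at most $N$ covariates, the probability that (A.5) holds for some $J$ is at most

$$B^{2K}\Big[\frac Cg+\frac CN+\exp\{K-(g/2-K)\sqrt n/2\}\Big]\to0.\qquad\square$$

### Proof of Theorem 3

Since $F\Gamma'$ has rank at most $m\le\hat m$, Weyl's inequality gives $\|\hat MX\|\le\sigma_{m+1}(X)\le\mu\|E\|$. Therefore

$$\|\hat MF\Gamma'\|\le2\mu\|E\|,\qquad\mathbb E\|E\|^2\le C(N+T). \tag{A.6}$$

The second bound is the standard estimate for a Gaussian matrix (Vershynin, 2018, Theorem 4.4.5).

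*(i)* Let $S$ be a uniformly random set of size $K$, with $\beta_i=b$ on $S$. Put $v=\hat MX\beta$, so that

$$\|v\|\le\|\hat MF\Gamma'\beta\|+\mu\|E\beta\|.$$

The variable $\|E\beta\|^2/(Kb^2)$ is $\chi^2_T$, so $\|E\beta\|^2=KTb^2(1+o_p(1))$. The matrix $\hat MF\Gamma'$ has rank at most $m$ and does not depend on $S$. By the Cauchy–Schwarz inequality and (A.6),

$$\mathbb E\|\hat MF\Gamma'\beta\|^2\le\frac{K^2b^2}N\,\mathbb E\|\hat MF\Gamma'\|_F^2\le C\mu^2b^2m\Big(1+\frac TN\Big)=o(T\mu^2b^2).$$

Hence $\|v\|^2\le(2-\epsilon+o_p(1))Kn$.

Apply Lemma A.1 to $w=\hat My$, taking for $q$ its density on the range of $\hat M$ when $\beta=0$. Then

$$\log(p_S/q)=\tfrac12\|v\|^2+v'u\le\big(1-\epsilon/2+o_p(1)\big)Kn.$$

With $\log\tau=(1-\epsilon/4)Kn$, both terms in Lemma A.1 tend to zero.

*(ii)* By (A.6),

$$\|\hat MF\|\le2\mu\|E\|/\sigma_m(\Gamma)=o_p(\mu\sqrt T).$$

Let $\hat P=I-\hat M$, and let $P_F$ project on the columns of $F$. These projections have equal rank, so

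$$\|\hat P-P_F\|=\|\hat MP_F\|\le\|\hat MF\|/\sigma_m(F)=o_p(1).$$

Since $n=o(T)$, Gaussian tail bounds give

$$\max_i\|P_Fe_i\|^2=O_p(n)=o_p(T),\qquad\max_{i,j}\big|e_i'e_j/T-\mathbf 1\{i=j\}\big|=o_p(1).$$

Now $\hat Mx_i-\mu e_i=\hat MF\gamma_i-\mu\hat Pe_i$, whose norm is therefore $o_p(\mu\sqrt T)$ uniformly in $i$. Consequently $x_i'\hat Mx_j=T\mu^2(\mathbf 1\{i=j\}+o_p(1))$ uniformly in $i$ and $j$. It follows that, uniformly in $i$,

$$\frac{x_i'\hat My}{\|\hat Mx_i\|}=\sqrt T\mu\beta_i+\eta_i+o_p(\sqrt n),\qquad\eta_i=\frac{x_i'\hat Mu}{\|\hat Mx_i\|}.$$

Each $\eta_i$ is standard normal given $X$. Thus $\max_i|\eta_i|\le(1+o_p(1))\sqrt{2n}$ and $\max_{i\in S}|\eta_i|=O_p(1)$. Since $\|\hat MX\beta\|^2=O_p(n)$, we also have $\hat\sigma_i^2=1+o_p(1)$ uniformly. Because $c_p(N,\delta)\sim\sqrt{2\delta n}$ and $\delta>1$, the first stage selects exactly $S$ with probability tending to one.

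Consider next the statistics that condition on the principal components and on $X_S$. They depend on $y$ only through $u$. Given $X$, each is a standard normal variable divided by an estimate that is $1+o_p(1)$ uniformly. Their largest absolute value is at most $(1+o_p(1))\sqrt{2n}$, which is below $c_p(N,\delta^*)$ with probability tending to one. The second stage therefore adds nothing. $\square$

### Proof of Corollaries 1 and 2

In Corollary 1, Assumptions 1 and 2 hold with $\Sigma=FF'+\mu^2I_T$. The first $m$ eigenvalues are of exact order $T$, and the others equal $\mu^2$. Hence

$$\frac2K\,\mathcal I(b)=\nu\log(1+Tb^2)+\frac{T-\max(m,K)}K\log(1+K\mu^2b^2)+O(1).$$

In part (i) the right side is $(a\nu+c+o(1))n$. In part (ii) it is at least $(\nu c+o(1))n$. If $c<2/\nu\le a$, then $T\mu^2b^2\to0$, and the right side equals $(\nu c+o(1))n$. Theorems 1 and 2 give both parts.

In Corollary 2, Assumptions 1 and 2 hold with $\Sigma=(1-\mu^2)FF'/m+\mu^2I_T$. The first $m$ eigenvalues equal $(1-\mu^2)T/m+\mu^2$, and the others equal $\mu^2$. Therefore

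$$\frac{2\,\mathcal I(b)}{Kn}\to\frac\rho K\log\Big(1+\frac{K(1-\mu^2)c}\rho\Big)+\mu^2c.$$

The limit is strictly increasing in $c$. Theorems 1, 2 and 3(i) complete the proof. $\square$
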